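# Ranking under Stochastic Transitivity: A Computational Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the stochastic transitivity laws under which linear ranking is tractable. Items are drawn independently from an arbitrary distribution, and the Bayes ranker is linear. A law $F$ requires that if two consecutive comparisons have advantages $t$ and $t'$, then the comparison spanning them has advantage at least $F(t,t')$. For every semialgebraic law, we prove a dichotomy. If $F(t,0)$ and $F(0,t)$ are positive for all $t>0$, a polynomial-time statistical query algorithm returns a linear ranker with near-optimal error. It needs no margin, link function, bound on the noise or abstention. For every other law, including moderate stochastic transitivity, constant accuracy has super-polynomial statistical query complexity. We also show that abstention can destroy tractability: withholding the labels of close pairs, even a $2/d$ fraction of all pairs in dimension $d$, can make a tractable problem hard.

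## 1. Introduction

Rankings are often learned from noisy pairwise comparisons. A recommender system or a reward model, for example, fits a scoring function to judgments whose reliability varies from pair to pair in an unknown way.

The usual approach is to minimize a surrogate of the misranking loss. For a restricted hypothesis set $\mathcal H$, it is justified by $\mathcal H$-consistency bounds (Awasthi et al., 2022). Mao, Mohri, and Zhong (2023) showed that the standard ranking surrogates admit no non-trivial bound of this kind for equicontinuous sets, such as bounded linear functions. They recovered bounds by abstaining on pairs of nearby items. Those bounds contain the minimizability gap of the surrogate, which need not vanish even when a linear function is Bayes optimal.

This leaves open the question that motivates surrogates in the first place. When can an efficient algorithm reach the best-in-class misranking error? And does setting close pairs aside help?

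We answer these questions for linear rankers and independently drawn items. We describe the noise by *stochastic transitivity*, the classical nonparametric assumption on comparisons. The *advantage* of one item over another is its probability of winning minus its probability of losing. A law $F$ bounds the advantage across two steps of the ranking in terms of the advantages of the steps.

Under every law, $O(d/\epsilon^2)$ comparisons suffice for an inefficient learner, by the VC bound. We show that the laws split sharply in computational terms, and that only the values of $F$ on the two axes matter.

| Law | $F(t,t')$ | Statistical query complexity |
|---|---|---|
| Weak | $0$ | super-polynomial |
| Moderate | $\min(t,t')$ | super-polynomial |
| Interpolated, $0<\lambda\le1$ | $\lambda\max(t,t')+(1-\lambda)\min(t,t')$ | polynomial |
| Relaxed, $0<\beta\le1$ | $\beta\max(t,t')$ | polynomial |
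| Strong | $\max(t,t')$ | polynomial |

On the tractable side, one linear ranker is near-optimal for the misranking loss and for every abstention loss. Finding it requires the labels of close pairs, even if predictions on those pairs are never evaluated.

**Technical novelty.** The tractable laws allow a constant fraction of the comparisons to be fair coins, so the true order need not be identifiable. The scores may also vary over exponentially different scales. We handle the first difficulty with a four-point inequality, which bounds conflicting preferences between two sets by preferences within each set. We handle the second with a counting argument, which finds errors of a suboptimal ranker at a detectable scale. The lower bounds come from one hidden-sum construction, whose comparisons obey the law but are indistinguishable from a fixed null distribution.

**Structure of the paper.** Section 2 states the dichotomy and the algorithmic guarantee. Section 3 treats bipartite ranking. Section 4 gives the negative results. Appendix A discusses related work, and Appendices B–F contain the proofs.

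## 2. General Pairwise Ranking under Stochastic Transitivity

### 2.1 Preliminaries

Let $\mathcal X$ be the set of points of the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, whose coordinates are multiples of $2^{-b}$. An example $(X,X',Y)$ consists of two items drawn independently from an arbitrary unknown distribution $\mu$ on $\mathcal X$, and a label $Y\in\{-1,+1\}$. The label is $+1$ when $X'$ is preferred. We write
$$g(x,x')=\mathbb E[Y\mid X=x,X'=x']$$
and assume that the order of presentation is irrelevant, so that $g(x,x')=-g(x',x)$.

With $\operatorname{sign}(0)=1$, the misranking loss and the abstention loss of Mao, Mohri, and Zhong (2023) are
$$\mathsf L_{0-1}=1_{y\ne\operatorname{sign}(h(x')-h(x))},\qquad \mathsf L^{\rm abs}_{0-1}=\mathsf L_{0-1}1_{\|x-x'\|>\gamma}+c\,1_{\|x-x'\|\le\gamma}.$$
Let $\mathcal H_{\rm lin}=\{x\mapsto w\cdot x:\|w\|\le W\}$. The value of $W>0$ is immaterial for these losses. We denote the expected loss by $\mathcal R_{\mathsf L}(h)$ and its infimum by $\mathcal R^*_{\mathsf L}(\mathcal H_{\rm lin})$. Their difference is the *estimation error*. Our lower bounds also allow $\operatorname{sign}(h(x')-h(x))$ to be replaced by any *pair predictor* $\pi\colon\mathcal X^2\to\{-1,+1\}$.

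**Definition 1.** A *transitivity law* is a function $F\colon[0,1]^2\to[0,1]$, non-decreasing in each argument, with $F(t,0)\le t$ and $F(0,t)\le t$. A distribution is *$F$-transitive* if there is a linear score $s(x)=w^*\cdot x$ such that, on the support of $\mu$,
$$s(x)\le s(x')\implies g(x,x')\ge0,\tag{1}$$
$$s(x_1)\le s(x_2)\le s(x_3)\implies g(x_1,x_3)\ge F\big(g(x_1,x_2),g(x_2,x_3)\big).$$

Condition (1) says that $s$ is Bayes optimal, so the minimizability gap of the target loss is zero. A law is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. All laws in the table are semialgebraic.

A *statistical query (SQ)* of tolerance $\tau$ returns the expectation of a function $\chi(X,X',Y)\in[-1,1]$ up to an adversarial error of at most $\tau$ (Kearns, 1998). With probability $1-\delta$, any $N$ queries can be answered using $O(\tau^{-2}\log(N/\delta))$ fresh examples each. An efficient SQ algorithm is therefore also an efficient learner in the usual sense.

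### 2.2 Characterization of the tractable laws

**Theorem 2 (Dichotomy).** *For a semialgebraic transitivity law $F$, the following are equivalent.*

*(a) $F(t,0)>0$ and $F(0,t)>0$ for all $t>0$.*

*(b) Some SQ algorithm returns, for every $F$-transitive distribution, a hypothesis in $\mathcal H_{\rm lin}$ with misranking estimation error at most $\epsilon$. Its expected running time and inverse tolerance are polynomial in $d$, $b$ and $1/\epsilon$.*

*(c) For each fixed $\epsilon>0$, some SQ algorithm with unlimited computation returns, for every $F$-transitive distribution, a pair predictor with misranking estimation error at most $\epsilon$ with probability at least $2/3$. Its number of queries and inverse tolerance are polynomial in $d$ and $b$.*

The positive part follows from a quantitative statement.

**Theorem 3 (Efficient ranking without abstention).** *Let $\beta\in(0,1]$ and let $p\ge1$ be an integer. Assume (1) and that, on the support of $\mu$,*
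$$s(x_1)\le s(x_2)\le s(x_3)\le s(x_4)\implies g(x_1,x_4)\ge\beta\,g(x_2,x_3)^p.\tag{2}$$
*Given $d,b,\beta,p$ and $\epsilon\in(0,1)$, an SQ algorithm with expected running time and inverse tolerance $(db/(\beta\epsilon))^{O(p^2)}$ returns $h\in\mathcal H_{\rm lin}$ such that*
$$\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L}(\mathcal H_{\rm lin})\le\epsilon$$
*for $\mathsf L=\mathsf L_{0-1}$, and simultaneously for $\mathsf L=\mathsf L^{\rm abs}_{0-1}$ with every $\gamma$ and $c$.*

As an example, take a Bradley–Terry model with an unknown pair-dependent temperature:
$$g(x,x')=\tanh\frac{s(x')-s(x)}{\sigma(x,x')},$$
where $\sigma$ is any symmetric function with values in $[\sigma_0,\sigma_1]$. The noise is not bounded away from $1/2$, and strong transitivity may fail. By concavity of $\tanh$, (2) holds with $p=1$ and $\beta=\sigma_0/\sigma_1$. Strong transitivity and bounded noise ($g\ge\beta$ whenever $s(x)<s(x')$) are also cases with $p=1$.

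The algorithm runs the ellipsoid method. It sorts the items into slabs using the current candidate. It then refines each slab with a perceptron that updates only on its own near-ties. If the candidate is suboptimal, two of the resulting cells are visibly in the wrong order, and they yield a cutting plane. No fixed surrogate is minimized, so the equicontinuity obstruction does not apply. The proof is in Appendix C.

## 3. Bipartite Ranking

In the bipartite setting, each item has its own label, with $\eta(x)=\mathbb P(Y=+1\mid X=x)$. The loss $\widetilde{\mathsf L}_{0-1}$ charges $1$ for misordering two items with different labels, and $1/2$ for tying them.

**Corollary 4 (Bipartite ranking).** *Suppose $\eta$ is a non-decreasing function of a linear score. In time polynomial in $d$, $b$, $1/\epsilon$ and $\log(1/\delta)$, one can find $h\in\mathcal H_{\rm lin}$ whose $\widetilde{\mathsf L}_{0-1}$-estimation error is at most $\epsilon$ with probability $1-\delta$.*

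Indeed, give the pair $(x,y),(x',y')$ the label $(y'-y)/2$ if this is nonzero, and a fair coin otherwise. Then $g(x,x')=\eta(x')-\eta(x)$, so (2) holds with $\beta=p=1$. The two estimation errors coincide.

## 4. Importance of Transitivity and of Close Pairs

### 4.1 Negative results for the remaining laws

**Theorem 5 (Negative results).** *Let $F$ be a transitivity law with $F(t_0,0)=0$ or $F(0,t_0)=0$ for some $t_0>0$. For every constant $a\ge1$, there are arbitrarily large $d$ and $b=O(\log d)$ with the following property. Every SQ algorithm making at most $d^a$ queries of tolerance $d^{-a}$ has, on some $F$-transitive distribution, misranking estimation error at least $t_0/7$ with probability $1-o(1)$. This holds for arbitrary pair predictors.*

The obstruction involves three items: the middle one beats the lowest, while the highest is indifferent to both. Condition (a) excludes this pattern and its mirror image. Appendix E proves Theorem 5 and deduces Theorem 2.

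### 4.2 Negative results for ranking with abstention

The abstention loss does not depend on the labels of close pairs, so it is natural to discard them. Call an example *$\gamma$-censored* if its label is replaced by a fair coin whenever $\|X-X'\|\le\gamma$.

**Theorem 6 (Negative results for abstention).** *Fix $\gamma\in(0,1/2]$, a cost $c$ and a constant $a\ge1$. There are arbitrarily large $d$, a precision $b=O(d\log d)$ and a family of distributions such that:*

*(i) Each member satisfies (1) and (2) with $\beta=1/3$ and $p=1$, and has $\mathbb P(\|X-X'\|\le\gamma)=2/d$.*

*(ii) Every SQ algorithm making at most $d^a$ queries of tolerance $d^{-a}$ to $\gamma$-censored examples has, on some member, abstention estimation error at least $1/8$ with probability $1-o(1)$.*

By Theorem 3, the same family is learnable in polynomial time from uncensored examples. Thus a vanishing fraction of pairs, whose labels do not enter the target loss, decides whether that loss can be minimized efficiently. The proof is in Appendix F, which also shows that the dependence on $b$ in Theorem 3 cannot be removed.

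## 5. Conclusion

With independent items and a semialgebraic law, linear ranking is SQ-tractable exactly when an advantage cannot vanish on extending a comparison in either direction. In that case abstention is unnecessary, and discarding close pairs can be harmful. Our polynomial has large degree, and our lower bounds are for the SQ model. A practical algorithm and a cryptographic version of Theorem 5 remain open.

## Appendix A. Related work

Duchi et al. (2010) and Calauzènes et al. (2012) proved that convex score-based surrogates are inconsistent for general pairwise ranking. Mohri and Zhong (2026) obtained $\mathcal H$-consistency bounds by imposing a margin on the hypotheses, again with minimizability gaps. Clémençon et al. (2008) developed the statistical theory for independent items.

General transitivity laws were studied by De Baets et al. (2006), and relaxed transitivity originates with Yue and Joachims (2011). Braverman and Mossel (2008) and Shah et al. (2017) consider a fixed set of items that are compared many times. The latter separate strong from moderate transitivity statistically, for estimating the comparison matrix. Our separation is computational, and an item may never be seen twice.

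For linear utilities, the closest work is that of Ge et al. (2024). Their passive prediction guarantees assume noiseless labels, or well-behaved features with Tsybakov noise. Algorithms for uniform label noise (Blum et al., 1998) and for Lipschitz links (Kalai and Sastry, 2009) also apply to difference vectors.

Some restriction on the distribution of pairs is needed. Pairs of the form $(0,z)$ encode halfspace learning with bounded noise, where optimal error is hard to attain (Diakonikolas and Kane, 2022; Diakonikolas et al., 2022a).

Several of our tools come from this literature. Lemma 10 is a form of outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004). Cutting planes from noisy labels, and conditioning on slabs, appear in Cohen (1997) and Chen et al. (2020). Hiding a periodic function of a sparse sum, and fitting its central periods by a polynomial, follows Diakonikolas and Kane (2022) and Diakonikolas et al. (2022b).

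## Appendix B. General tools

In Appendices B and C we assume (1) and (2), and all items lie in the support of $\mu$. Write $Z=X'-X$ and $g^\pm=\max(\pm g,0)$, and set
$$I(w)=\mathbb E\big[g^+(X,X')1_{w\cdot Z\le0}\big].$$
By (1) and antisymmetry, $g$ vanishes on pairs with equal scores.

**Lemma 7.** *The estimation error of $x\mapsto w\cdot x$ is at most $2I(w)$, for the misranking loss and for every abstention loss.*

*Proof.* The score $s$ is optimal on every pair. The conditional excess loss of $w$ is $g^+1_{w\cdot Z<0}+g^-1_{w\cdot Z\ge0}$, multiplied by $1_{\|Z\|>\gamma}$ in the case of abstention. Exchanging $X$ and $X'$ shows that the second term has expectation $I(w)$. ∎

Let $B=b+d(b+1+\lceil\log_2d\rceil)$ and $L=B+2$.

**Lemma 8.** *We may assume that $\|w^*\|\le1$ and that every positive score difference lies in $[2^{-B},2]$.*

*Proof.* For each pair put $\zeta=2^b(x'-x)\in\mathbb Z^d$. Impose $w\cdot\zeta\ge1$ if $s(x')>s(x)$, and $w\cdot\zeta=0$ if $s(x')=s(x)$. The system is feasible, and every solution induces the same order as $s$. By Cramer's rule, some solution has coordinates at most $d!\,2^{(b+1)d}$ in absolute value, hence norm at most $(d2^{b+1})^d$. Divide it by this last bound. ∎

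Positive score differences therefore fall into $L$ dyadic intervals $[2^j,2^{j+1})$. Moreover, the ball $K$ of radius $2^{-B-1}$ around $w^*$ satisfies
$$g(x,x')\;w'\cdot(x'-x)\ge0\quad\text{for all }w'\in K\text{ and all }x,x'.\tag{3}$$

Define the symmetric, non-negative function $\Gamma(x,x')=g(x,x')(s(x')-s(x))$. For a set $C$ and a partition $\mathcal P$ of a set $A$, let
$$\Gamma(C)=\mathbb E[\Gamma(X,X')\mid X,X'\in C],\qquad\Gamma(\mathcal P)=\sum_{C\in\mathcal P}\mu(C\mid A)\,\Gamma(C).$$

**Lemma 9 (Four-point inequality).** *For all $x_1,x_2,x_1',x_2'$,*
$$\Gamma(x_1,x_2)+\Gamma(x_1',x_2')\ge\beta\,g^+(x_1,x_1')^p\,g^-(x_2,x_2')^p\,\big(s(x_1')-s(x_1)\big).$$

*Proof.* We may assume that the right side is positive, so $s(x_1)<s(x_1')$ and $s(x_2')<s(x_2)$.

If $s(x_2')\le s(x_1)$, then $[s(x_2'),s(x_1')]$ contains $[s(x_1),s(x_1')]$. By (2), the term $\Gamma(x_1',x_2')$ alone suffices. If $s(x_2)\ge s(x_1')$, the term $\Gamma(x_1,x_2)$ suffices in the same way.

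Otherwise $s(x_1)<s(x_2')<s(x_2)<s(x_1')$. By (2), both $g(x_1,x_2)$ and $g(x_2',x_1')$ are at least $\beta g^-(x_2,x_2')^p$. The two corresponding score differences sum to at least $s(x_1')-s(x_1)$. ∎

We use three standard computational facts.

*Estimation.* The conditional expectation of a polynomially bounded function, given an event of inverse-polynomial probability, can be estimated to inverse-polynomial accuracy with two queries. We round all estimates to that accuracy, so all numbers below have polynomial length.

*Factorization.* Given a rational $M\succ0$, one can compute a rational $R$ with $M\preceq RR^\top\preceq4M$. Take the $LDL^\top$ decomposition and round the square roots of the diagonal entries up to powers of two.

*Shallow cuts* (Grötschel et al., 1988, Theorem 3.3.9). Write $\|z\|_M=(z^\top Mz)^{1/2}$. The shallow-cut ellipsoid method maintains an ellipsoid $\{a+M^{1/2}u:\|u\|\le1\}\supseteq K$, where $a$ and $M$ are rational and of polynomial length. It starts from the ball of radius $2$. Each step requires a vector $v\ne0$ with
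$$v\cdot w'\ge v\cdot a-\|v\|_M/(d+1)\quad\text{for all }w'\in K.\tag{4}$$
Since the volume decreases geometrically, at most $\operatorname{poly}(d,B)$ steps are possible.

## Appendix C. Efficient ranking without abstention (Proof of Theorem 3)

Set
$$m=\lceil80L/\epsilon\rceil,\quad\Lambda=\big\lceil\sqrt{32dL/\epsilon}\,\big\rceil,\quad q=\frac1{160\Lambda^2},\quad\theta=\beta\Big(\frac\epsilon8\Big)^p,\quad\kappa=\frac{\theta q^2}4,$$
$$\xi=\frac{q\beta}{16}\Big(\frac{\kappa^2}2\Big)^p,\quad T=\Big\lceil\frac{576}{q\xi^2}\Big\rceil,\quad\rho=\frac\kappa2\Big(\frac q{384Tm}\Big)^2.$$
These numbers and their inverses are at most $(db/(\beta\epsilon))^{O(p^2)}$. Also $2q\le\epsilon/16$ and $\rho\le\epsilon/2$.

For a set $A$, let $\mathrm{lo}(A)$ be the least $t$ with $\mu(s\le t\mid A)\ge q$. Let $\mathrm{hi}(A)$ be the greatest $t$ with $\mu(s\ge t\mid A)\ge q$, and put $\ell(A)=\mathrm{hi}(A)-\mathrm{lo}(A)\ge0$. The events $s<\mathrm{lo}(A)$ and $s>\mathrm{hi}(A)$ each have conditional probability less than $q$. These quantities are used only in the analysis.

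### C.1 Refining a set of items

**Lemma 10.** *Given $S$ with $\mu(S)\ge1/(2m)$, one can compute sets $S=A^0\supseteq\dots\supseteq A^L$ and affine maps $\varphi_r$ such that $\mu(A^L\mid S)\ge1-\epsilon/32$ and $\|\varphi_r\|\le1$ on $A^r$. For at least one $r$, there is a vector $v$ with $\|v\|\le\ell(A^r)/\sqrt q$ such that $s-v\cdot\varphi_r$ is constant on $A^r$.*

*Proof.* Start with $\varphi_0(x)=x$. In round $r$, estimate the mean of $\varphi_r$ on $A^r$ by a vector $\bar\varphi$, within $\sqrt{q/3}$. Estimate its covariance $\Sigma$ within $q/3$ in operator norm. Add $2q/3$ times the identity to that estimate and factor the result. This gives an invertible $R$ with
$$\mathbb E[(\varphi_r-\bar\varphi)(\varphi_r-\bar\varphi)^\top\mid A^r]\preceq RR^\top\preceq4(\Sigma+q\,\mathrm{Id}).$$
Put $\varphi_{r+1}=(\Lambda R)^{-1}(\varphi_r-\bar\varphi)$ and $A^{r+1}=A^r\cap\{\|\varphi_{r+1}\|\le1\}$. By Markov's inequality, each round removes at most a fraction $d/\Lambda^2\le\epsilon/(32L)$.

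We have $s=v_r\cdot\varphi_r+\text{const}$, where $v_0=w^*$ and $v_{r+1}=\Lambda R^\top v_r$. Scores in $A^r$ differ by at most $2\|v_r\|$, so
$$v_r^\top\Sigma v_r=\operatorname{Var}(s\mid A^r)\le\ell(A^r)^2+8q\|v_r\|^2.$$
If $v_r$ does not satisfy the conclusion, then $\ell(A^r)^2<q\|v_r\|^2$, and therefore
$$\|v_{r+1}\|^2\le40\Lambda^2q\|v_r\|^2=\|v_r\|^2/4.$$
If this happens for all $r<L$, then $\|v_L\|\le2^{-L}$. By Lemma 8, $s$ is then constant on $A^L$, and we take $r=L$ and $v=0$. ∎

**Lemma 11.** *Let $\mu(A)\ge1/(4m)$ and $\|\varphi\|\le1$ on $A$. One can compute $T$ partitions of $A$, each with at most $12T$ cells, with the following property. If $s-v\cdot\varphi$ is constant on $A$, then one of them satisfies $\Gamma(\mathcal P)\le6\|v\|/\sqrt T$.*

*Proof.* Let $u_0=0$. For $0\le t<T$, let $\mathcal P_t$ partition $A$ by the value of $\lfloor u_t\cdot\varphi(x)\rfloor$. Define
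$$V_t=\sum_{C\in\mathcal P_t}\mu(C\mid A)\,\mathbb E\big[Y(\varphi(X')-\varphi(X))\mid X,X'\in C\big],$$
and set $u_{t+1}=u_t+\widehat V_t$, where $\|\widehat V_t-V_t\|\le1/T$.

Such an estimate is computable. A cell contributes at most $2\mu(C\mid A)$ in norm, so sufficiently light cells can be skipped. For the other cells, independence of the items gives $\mathbb P(X,X'\in C)=\mu(C)^2$, which is inverse-polynomial.

We have $\|V_t\|\le2$, $u_t\cdot V_t\le1$ and $v\cdot V_t=\Gamma(\mathcal P_t)$. Hence $\|\widehat V_t\|\le3$, $\|u_t\|\le3T$ and $u_t\cdot\widehat V_t\le4$. Each step thus increases $\|u_t\|^2$ by at most $17$. It follows that $\|u_t\|\le5\sqrt T$, and that there are at most $10\sqrt T+2\le12T$ cells. Finally,
$$\sum_{t<T}\Gamma(\mathcal P_t)\le v\cdot u_T+\|v\|\le6\sqrt T\,\|v\|.\qquad∎$$

### C.2 Finding two cells in the wrong order

Fix a candidate $w$. Give each item an independent uniform tag in $\{1,\dots,8m\}$. A query on tagged items is simulated by averaging over the tags. Order the tagged items by decreasing $w\cdot x$, breaking ties by tag.

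Each position in this order has mass at most $1/(8m)$. Binary search with tolerance $1/(8m)$ therefore finds cut points whose cumulative masses are within $1/(4m)$ of $i/m$. We obtain consecutive *slabs* $S_1,\dots,S_m$ with masses in $[1/(2m),2/m]$, such that $w\cdot Z\le0$ on $S_i\times S_j$ for $i<j$.

Apply Lemma 10 to each slab, and Lemma 11 to each resulting pair $(A^r,\varphi_r)$. Let $\mathcal C_i$ be the list of all cells obtained from $S_i$. It has polynomial size.

By the two lemmas and the choice of $T$, each slab has a *core* $A_i\subseteq S_i$, partitioned by some $\mathcal P_i\subseteq\mathcal C_i$, with
$$\mu(A_i\mid S_i)\ge1-\epsilon/32,\qquad\Gamma(\mathcal P_i)\le\xi\,\ell(A_i)/4.\tag{5}$$
The algorithm need not know which sets these are. We write $\mathrm{lo}_i$, $\mathrm{hi}_i$ and $\ell_i$ for the quantities attached to $A_i$.

**Lemma 12.** *Suppose $I(w)>\epsilon/2$ and $\mathbb P(Z\ne0,\ w\cdot Z=0)\le\epsilon/8$. Then there are $i<j$, $C\in\mathcal C_i$ and $C'\in\mathcal C_j$ with $\mathbb E[Y1_{X\in C,X'\in C'}]\ge\rho$.*

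*Proof.* Call an interval *marked* if it contains $[s(x),s(x')]$ for some pair with $g(x,x')\ge\epsilon/8$. Marked intervals have positive length. For $i<j$, call $(i,j)$ an *edge* if $[\mathrm{lo}_i,\mathrm{hi}_j]$ is marked. Call an edge *wide* if
$$\mathrm{hi}_j-\mathrm{lo}_i\ge\max(\ell_i,\ell_j)/4.$$

*Step 1: there are more than $2Lm$ edges.* Suppose not. We bound the contributions to $I(w)$.

- Pairs with $w\cdot Z=0$ contribute at most $\epsilon/8$.
- Pairs in a common slab contribute at most $2/m$.
- Pairs with an item outside the cores contribute at most $\epsilon/16$.

All remaining pairs lie in some $A_i\times A_j$ with $i<j$. If $(i,j)$ is not an edge, then $g(x,x')<\epsilon/8$ there unless $s(x)<\mathrm{lo}_i$ or $s(x')>\mathrm{hi}_j$. Non-edges thus contribute at most $\epsilon/8+2q\le3\epsilon/16$. Edges contribute at most $2Lm\cdot4/m^2$. The total is at most $3\epsilon/8+(8L+2)/m\le\epsilon/2$, a contradiction.

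*Step 2: some edge is wide.* Suppose not. Assign the edge $(i,j)$ to $i$ if $\ell_i\le\ell_j$, and to $j$ otherwise. The other endpoint always has positive $\ell$. By Step 1, some index receives more than $L$ edges. For two of them, the values of $\ell$ at the other endpoints lie in the same dyadic interval. We need these endpoints to be on the same side, so we count the two sides separately: there are $2m$ choices of an index and a side, and one of them still receives more than $L$ edges. This gives one of two cases.

In the first case, the edges are $(i,j)$ and $(i,j')$ with $j<j'$, both assigned to $i$. Since $(i,j)$ is not wide,
$$\mathrm{lo}_j=\mathrm{hi}_j-\ell_j<\mathrm{lo}_i-3\ell_j/4.$$
So $[\mathrm{lo}_j,\mathrm{hi}_{j'}]$ contains the marked interval $[\mathrm{lo}_i,\mathrm{hi}_{j'}]$. Its length exceeds $3\ell_j/4\ge\frac38\max(\ell_j,\ell_{j'})$. Hence $(j,j')$ is a wide edge.

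In the second case, the edges are $(i,j)$ and $(i',j)$ with $i<i'$, both assigned to $j$. Since $(i',j)$ is not wide, $\mathrm{hi}_{i'}>\mathrm{hi}_j+3\ell_{i'}/4$. So $[\mathrm{lo}_i,\mathrm{hi}_{i'}]$ contains the marked interval $[\mathrm{lo}_i,\mathrm{hi}_j]$, and $(i,i')$ is a wide edge. Both cases are contradictions.

*Step 3: a wide edge yields the cells.* Let $(i,j)$ be wide and put $\Delta=\mathrm{hi}_j-\mathrm{lo}_i>0$. By (5), $\Gamma(\mathcal P_i)$ and $\Gamma(\mathcal P_j)$ are at most $\xi\Delta$.

Conditionally on $A_i$, the cells of $\mathcal P_i$ with $\mu(s\le\mathrm{lo}_i\mid C)\ge q/2$ have total mass at least $q/2$. Cells of conditional mass below $q/(96T)$ have total mass at most $q/8$. By Markov's inequality, so do cells with $\Gamma(C)>8\xi\Delta/q$. Since $\mu(A_i)\ge1/(4m)$, some $C\in\mathcal P_i$ satisfies
$$\mu(s\le\mathrm{lo}_i\mid C)\ge\frac q2,\qquad\mu(C)\ge\frac q{384Tm},\qquad\Gamma(C)\le\frac{8\xi\Delta}q.$$
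Choose $C'\in\mathcal P_j$ in the same way, using the event $s\ge\mathrm{hi}_j$.

Let $\bar g^\pm$ be the mean of $g^\pm$ on $C\times C'$. On at least a fraction $q^2/4$ of $C\times C'$, the score difference is at least $\Delta$ and, by (2), $g\ge\theta$. In particular $\bar g^+\ge\kappa$.

Average Lemma 9 over independent $x_1,x_2\in C$ and $x_1',x_2'\in C'$. Using Jensen's inequality and $\theta^pq^2/4\ge\kappa^p$, we get
$$\beta\kappa^p\Delta\,(\bar g^-)^p\le\Gamma(C)+\Gamma(C')\le\frac{16\xi\Delta}q=\beta\Big(\frac{\kappa^2}2\Big)^p\Delta.$$
Thus $\bar g^-\le\kappa/2$, and
$$\mathbb E[Y1_{C\times C'}]=\mu(C)\mu(C')(\bar g^+-\bar g^-)\ge\rho.\qquad∎$$

### C.3 The algorithm

Run the shallow-cut method. Let $(a,M)$ describe the current ellipsoid, and let $M\preceq RR^\top\preceq4M$. Put $H=\lceil16/\rho\rceil$ and $\lambda=1/(8d^3H)$. Each iteration has three parts.

**Choose a candidate.** Draw $U$ uniformly from $\{1/H,2/H,\dots,1\}^d$ and set
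$$w=a+\frac{RU}{2d(d+1)}.$$
Then
$$|(w-a)\cdot z|\le\|z\|_M/(d+1)\quad\text{for all }z,\tag{6}$$
so $w$ lies in the ellipsoid.

Call $z$ *exceptional* if $|w\cdot z|<\lambda\|z\|_M$. For $z\ne0$, some coordinate of $R^\top z$ has absolute value at least $\|z\|_M/\sqrt d$. Varying that coordinate of $U$ changes $w\cdot z$ in steps of at least $2\lambda\|z\|_M$. So each $z$ is exceptional with probability at most $1/H$.

By Markov's inequality, with probability at least $1/2$ the exceptional pairs have mass at most $\rho/8$. Redraw $U$ until a query of tolerance $\rho/16$ reports mass at most $3\rho/16$. This takes at most two draws in expectation, and the true mass is then at most $\rho/4\le\epsilon/8$.

**Test it.** Build the lists $\mathcal C_i$. Query $\mathbb E[Y1_{C\times C'}]$ with tolerance $\rho/4$ for all $i<j$, $C\in\mathcal C_i$ and $C'\in\mathcal C_j$. If every answer is below $3\rho/4$, return $w$, rescaled into $\mathcal H_{\rm lin}$. In that case Lemma 12 gives $I(w)\le\epsilon/2$, and Lemma 7 gives the guarantee.

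**Otherwise, cut.** We have found $C,C'$ with $\mathbb E[Y1_{C\times C'}]\ge\rho/2$. Let $\mathcal E$ be the event that $(X,X')\in C\times C'$ and $Z$ is neither zero nor exceptional. Then $w\cdot Z<0$ on $\mathcal E$, and $\mathbb E[Y1_{\mathcal E}]\ge\rho/4$. Define
$$V=\mathbb E\Big[\frac{YZ}{|w\cdot Z|}1_{\mathcal E}\Big].$$
We have $V\cdot w\le-\rho/4$, and (3) gives $V\cdot w'\ge0$ for all $w'\in K$.

On $\mathcal E$, the coordinates of $R^\top Z/|w\cdot Z|$ are bounded by $2/\lambda$. We can therefore estimate $R^\top V$ and obtain $\widehat V$ with $\|\widehat V-V\|_M\le\rho/16$. Since $w$ and $w'$ both lie in the ellipsoid,
$$\widehat V\cdot(w'-w)\ge\rho/4-2\rho/16>0\quad\text{for all }w'\in K.$$
Hence $\widehat V\ne0$, and by (6) it satisfies (4).

Only $\operatorname{poly}(d,B)$ cuts are possible, so the algorithm returns within that many iterations. Each iteration has expected cost and inverse tolerance polynomial in the parameters above. This proves Theorem 3. ∎

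## Appendix D. General tools for the negative results

Fix an integer $k\ge(200a)^2$ and let $n\to\infty$. Let $Q$ be the power of two in $[n^{k/8},2n^{k/8})$. Densities on $\{0,\dots,Q-1\}^n$ are taken relative to the uniform distribution.

For a $k$-subset $S\subseteq\{1,\dots,n\}$, put $\sigma_S(u)=\sum_{i\in S}u_i$. Let $\nu_S$ be uniform on the set where $\sigma_S\equiv0$ or $1\pmod Q$. Its density $f_S$ equals $Q/2$ on that set.

Let $\mathcal J$ be the set of integers $j$ with $|j-k/2|\le2\sqrt k$. For $e\in\{0,1\}$, define
$$A_S^e=\{u:\sigma_S(u)=jQ+e\text{ for some }j\in\mathcal J\},\qquad f_S^e=f_S1_{A_S^e}.$$

Let $E_i$ denote averaging over coordinate $i$. For $i\in S$, write $\sigma'=\sigma_S-u_i$. Exactly one value of $u_i$ produces each residue, so
$$E_if_S=1,\qquad E_if_S^e=\tfrac12\,1_{\lceil(\sigma'-e)/Q\rceil\in\mathcal J}.$$
The indicators for $e=0$ and $e=1$ can differ only if $\sigma'\equiv1\pmod Q$, which has probability $1/Q$.

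The variable $\sigma'/Q$ has mean within $1$ of $k/2$ and variance at most $k/12$. By Chebyshev's inequality, each indicator equals $1$ with probability at least $11/12$. Hence
$$\|E_i(f_S^1-f_S^0)\|_1\le\frac1{2Q},\qquad\nu_S(A_S^e)\ge\frac25.\tag{7}$$

The polynomial
$$P_S(u)=\prod_{j\in\mathcal J}(\sigma_S(u)-jQ)^2$$
vanishes on $A_S^0$ and is a positive integer elsewhere. Its degree is $2|\mathcal J|\le10\sqrt k$.

Let $\psi(u)\in\mathbb R^m$ list all monomials of degree at most $2|\mathcal J|$, including the constant, scaled into the unit ball by a common power of two. Then $\psi$ is injective, its coordinates have $O(\log n)$ bits, and each $P_S$ is linear in $\psi$. Also $n\le m\le(n+1)^{10\sqrt k}$. With $\tau=n^{-k/10}$, this gives
$$(2m)^a=O(n^{k/20})=o(1/\tau).\tag{8}$$

For functions of two items $(u,u')$, let $E_i$ average over both $u_i$ and $u_i'$.

**Lemma 13.** *Let $\mathcal D_0$ be the law of independent variables $(u,u',\omega)$, with $u,u'$ uniform and $\omega$ finite-valued. Suppose each $\mathcal D_S$ has a density $D_S\le Q^2$ relative to $\mathcal D_0$ such that:*

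- *$D_S$ does not depend on $(u_i,u_i')$ for $i\notin S$;*
- *$\|E_iD_S-1\|_1\le1/Q$ for $i\in S$.*

*Run a randomized algorithm making at most $2/\tau$ queries, answering each by its exact mean under $\mathcal D_0$. Then, for some $S$, with probability $1-o(1)$ all answers are within $\tau$ of the means under $\mathcal D_S$.*

*Proof.* Let $G_S=\prod_{i\in S}(\mathrm{Id}-E_i)(D_S-1)$. Expand the product. Since averaging contracts the $L^1$ norm,
$$\|D_S-1-G_S\|_1\le2^k/Q\le\tau/2$$
for large $n$.

The function $G_S$ is an orthogonal projection of $D_S$, so $\|G_S\|_2^2\le\|D_S\|_2^2\le Q^2$. If $S\ne S'$, pick $i\in S\setminus S'$. Then $E_iG_S=0$ and $E_iG_{S'}=G_{S'}$, so $G_S$ and $G_{S'}$ are orthogonal.

For any query $\chi$, Bessel's inequality gives $\sum_S\langle\chi,G_S\rangle^2\le Q^2$. Its answer is therefore invalid for at most $4Q^2/\tau^2$ sets $S$.

For each random seed, at most $8Q^2/\tau^3\le32n^{0.55k}$ sets are affected. This is a $o(1)$ fraction of all $\binom nk$ sets. Averaging over $S$ completes the proof. ∎

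## Appendix E. Negative results for the remaining laws (Proofs of Theorems 5 and 2)

*Proof of Theorem 5.* Negating the score and the labels exchanges the arguments of $F$, so we may assume $F(t_0,0)=0$.

Let the items be $\psi(u)$ with $u\sim\nu_S$. Then $d=m$ and $b=O(\log d)$. Take the score $P_S$, and set
$$g(u,u')=t_0\big(1_{A_S^0}(u)1_{A_S^1}(u')-1_{A_S^1}(u)1_{A_S^0}(u')\big).$$
Condition (1) holds. To check the law, let $P_S(u^1)\le P_S(u^2)\le P_S(u^3)$.

- If $g(u^2,u^3)=0$, the required lower bound is at most $F(t_0,0)=0$.
- Otherwise $u^2\in A_S^0$ and $u^3\in A_S^1$. Then $u^1\in A_S^0$, so $g(u^1,u^2)=0$ and $g(u^1,u^3)=t_0\ge F(0,t_0)$.

The distribution is thus $F$-transitive.

Let $\omega=y$ be a fair coin under $\mathcal D_0$. The density is
$$D_S=f_S(u)f_S(u')+t_0y\big(f_S^0(u)f_S^1(u')-f_S^1(u)f_S^0(u')\big)\le Q^2.$$
For $i\in S$, write $\alpha=E_if_S^0$ and $\delta=E_i(f_S^1-f_S^0)$. Then
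$$E_iD_S-1=t_0y\big(\alpha(u)\delta(u')-\delta(u)\alpha(u')\big),$$
which has $L^1$ norm at most $1/Q$ by (7).

Apply Lemma 13, appending the query $y\,\pi(x,x')$, where $\pi$ is the output of the algorithm. By (8), the query count and tolerance are covered. The appended query has mean zero under $\mathcal D_0$. So, for some $S$, with probability $1-o(1)$ the run is valid for $\mathcal D_S$ and $\pi$ has risk at least $(1-\tau)/2$.

By (7), the linear score $P_S$ has risk
$$\tfrac12-t_0\,\nu_S(A_S^0)\,\nu_S(A_S^1)\le\tfrac12-\tfrac4{25}t_0.$$
The difference exceeds $t_0/7$ for large $n$. ∎

*Proof of Theorem 2.* Assume (a). The function $t\mapsto\min(F(t,0),F(0,t))$ is positive, non-decreasing and semialgebraic on $(0,1]$. Semialgebraic functions of one variable grow at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applied to the reciprocal as a function of $1/t$, this gives a lower bound $\beta_0t^{p_0}$ on $(0,1]$, for some $\beta_0\in(0,1]$ and integer $p_0\ge1$.

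For four ordered items, apply the law to $(x_1,x_2,x_3)$ and then to $(x_1,x_3,x_4)$. This yields (2) with $\beta=\beta_0^{1+p_0}$ and $p=p_0^2$. Theorem 3 now gives (b).

Stopping the algorithm at three times its bound on the expected running time gives (c). Finally, Theorem 5 shows that (c) fails if (a) fails. ∎

## Appendix F. Negative results for ranking with abstention (Proof of Theorem 6)

Let $\Theta$ be the least power of two exceeding $2\max_{S,u}P_S(u)$. Let $\gamma_0$ be the largest power of two not exceeding $\gamma/2$. Draw $u\sim\nu_S$ and an independent uniform scale $J\in\{1,\dots,m\}$. With $e_J$ a standard basis vector, define
$$x=\big(\gamma_0\Theta^{J-m}\psi(u),\ e_J/2\big)\in\mathbb R^{2m},\qquad s(x)=\Theta^J(2P_S(u)-1).$$
The score is linear in $x$, and we have $d=2m$ and $b=O(d\log d)$.

Two items of the same scale are within distance $\gamma$. Items of different scales are at distance at least $1/\sqrt2>\gamma$. Close pairs therefore have probability $1/m=2/d$.

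Put $r(u)=\frac13+\frac23\big(1_{A_S^1}(u)-1_{A_S^0}(u)\big)$ and
$$g(x,x')=\begin{cases}r(u')&\text{if }J'>J,\\-r(u)&\text{if }J'<J,\\1_{s(x')>s(x)}-1_{s(x')<s(x)}&\text{if }J'=J.\end{cases}$$
Since $1\le|2P_S-1|<\Theta$, the item of larger scale determines the sign of $s(x')-s(x)$. Moreover, $r$ has the sign of $2P_S-1$, and $|r|\ge1/3$. Thus $g\ge1/3$ whenever $s(x)<s(x')$, and $g=0$ on ties. This proves (i).

For (ii), let $\omega=(J,J',y)$. Under $\mathcal D_0$, take $J$ and $J'$ independent and uniform. Let $y$ have mean $1/3$, $-1/3$ or $0$ according as $J'>J$, $J'<J$ or $J'=J$.

When $J'>J$, the censored distribution has density
$$D_S=f_S(u)f_S(u')+\frac{2y/3}{1+y/3}\,f_S(u)\,(f_S^1-f_S^0)(u').$$
The case $J'<J$ is symmetric, and $D_S=f_S(u)f_S(u')$ when $J'=J$. The fraction has absolute value at most $1$, so (7) verifies the hypotheses of Lemma 13.

Append the query $y\,\pi(x,x')1_{J\ne J'}$. Its mean under $\mathcal D_0$ is at most $(1-1/m)/3$. So, for some $S$, with probability $1-o(1)$ the run is valid and the mean under $\mathcal D_S$ is at most $(1-1/m)/3+\tau$.

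For the ranker $s$, the same expectation is
$$\Big(1-\frac1m\Big)\mathbb E|r|\ge\Big(1-\frac1m\Big)\Big(\frac13+\frac4{15}\Big).$$
The abstention estimation error is half the difference between these expectations. It is therefore at least $\frac2{15}(1-1/m)-\tau/2$, which exceeds $1/8$ for large $n$. ∎

**Dependence on the precision.** Delete the block $e_J/2$, so that $d=m$, and use $\lceil2d^a\rceil$ scales. Replacing the labels of equal-scale pairs by coins now changes each query by at most $d^{-a}/2$. By (8), the same argument applies to uncensored examples with tolerance $d^{-a}$ and $b=O(d^a\log d)$. Hence, even for $\beta=1/3$, $p=1$ and constant $\epsilon$, no SQ algorithm has query count and inverse tolerance polynomial in $d$ alone.
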